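# A Critical Moment Exponent for Integer-valued Conditional Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-preserving rounding yields $\mathbb Z$-valued time series whose conditional mean given the past is exactly linear. Interpolation and spatial modeling call for the same property given all other observations. We study such conditional autoregressions (CARs) for stationary fields on $\mathbb Z^d$. The coefficients are assumed to be symmetric, rapidly decaying and irreducible, and to admit a stationary Gaussian CAR; the AR(1) time series is excluded. We prove that a finite moment of a certain order below 2, which depends on the coefficients, already forces a CAR to be a mixture of Gaussian fields. So a non-degenerate $\mathbb Z$-valued CAR cannot have this moment, let alone a variance. Conversely, if the absolute coefficients sum to less than one, we construct a non-degenerate mixing $\mathbb Z$-valued CAR with a finite moment of order above 1. For such coefficients, the critical moment order lies strictly between 1 and 2. If fixed coefficients are multiplied by $\theta\in(0,1]$, its distance from 2 is of exact order $\theta$.

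## 1 Introduction

Many models for discrete-valued time series are designed to keep the linear conditional mean of the Gaussian ARMA model. Deterministic rounding of an autoregression (Kachour and Yao, 2009) loses this feature. Weiß and Zhu (2025) restore it by mean-preserving rounding, which chooses between two adjacent integers with probabilities that leave the mean unchanged; see also Liu and Yuan (2013). Among their proposals for future work is a spatial extension. A lattice has no natural past, and the counterpart of their requirement is a linear mean at each site given *all other* sites. The same conditioning arises when missing values are interpolated, and in the multilateral count models outlined by Weiß and Silbernagel (2026). We ask whether $\mathbb Z$-valued fields of this kind exist.

Fields with linear conditional means were studied by Hammersley (1967) under the name "harnesses". Williams (1973) constructed Gaussian harnesses, and Gaussian CARs have been a standard statistical model since Besag (1974). Kingman (1985, 1986) showed that infinite variance makes room for further solutions. Under finite variance, Bryc and Plucińska (1985) characterized Gaussian sequences by their first two conditional moments. Bryc (2001) treated nearest-neighbor fields on $\mathbb Z$ with quadratic conditional variances. Matysiak and Szabłowski (2005) derived covariances and one-sided regressions for more general coefficients on $\mathbb Z$.

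Here we prescribe only the conditional mean and do not assume that a variance exists. Under conditions (A1)–(A3) below, which exclude white noise and the AR(1) series, we obtain three results for stationary fields.

- There is an $\varepsilon>0$ such that every CAR with a finite moment of order $2-\varepsilon$ is a Gaussian mixture. In particular, finite variance is not the boundary between the Gaussian and the non-Gaussian solutions.
- If the absolute coefficients sum to less than one, non-degenerate $\mathbb Z$-valued CARs exist and have a finite moment of order above 1.
- For weak dependence, the two bounds agree in order. The critical moment exponent falls below 2 by an amount comparable to the strength of the dependence.

Section 2 defines the models. Section 3 states the results and describes the $\mathbb Z$-valued construction. Section 4 lists the questions that remain open. The two main proofs are given in Appendices A and B.

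## 2 Conditional Autoregressions

### 2.1 Model Definition

Let $X=(X_s)_{s\in\mathbb Z^d}$, $d\ge1$, be real-valued and strictly stationary with $\mathbb E|X_0|<\infty$. Put $\mathcal F_B=\sigma(X_s:s\in B)$, and write $\mathcal F_{-s}$ if $B=\mathbb Z^d\setminus\{s\}$. Let $\mathcal T=\bigcap_{A\text{ finite}}\mathcal F_{A^c}$ be the tail $\sigma$-field and $\mathcal I$ the $\sigma$-field of shift-invariant events. All $\sigma$-fields are completed. Then $\mathcal I\subset\mathcal T$, because cylinder events that approximate an invariant event can be shifted out of any finite set. We write $|s|$ for the maximum norm of a site.

We call $X$ a *CAR$(\beta)$* if
$$
\mathbb E[X_s\mid\mathcal F_{-s}]=\sum_t\beta_tX_{s+t}\qquad\text{for all }s. \tag{2.1}
$$
An intercept in (2.1) could be removed by subtracting the mean. Define
$$
q=\delta_0-\beta,\qquad (Qx)_s=\sum_tq_tx_{s+t},\qquad \xi=QX,
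$$
where $\delta_0$ is the indicator of the origin. Then (2.1) says that $\mathbb E[\xi_s\mid\mathcal F_{-s}]=0$. The field is *degenerate* if $\xi_0=0$ a.s.

We use the following conditions on the coefficients.

- **(A1)** $\beta_0=0$, $\beta_{-t}=\beta_t$, and $\|\beta\|:=\sum_t|\beta_t|(1+|t|)^{3d+1}<\infty$.
- **(A2)** The function $w(\lambda)=1-\sum_t\beta_t\cos(t\cdot\lambda)$ is non-negative, and $1/w$ is integrable on $[-\pi,\pi]^d$.
- **(A3)** The neighborhood $\mathcal N=\{t:\beta_t\ne0\}$ generates the group $\mathbb Z^d$ and has more than two elements.

Condition (A2) implies $|\beta_t|<1$. It also provides the Gaussian CAR$(\beta)$, that is, the centered Gaussian field $G$ with autocovariances
$$
\gamma(h)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\frac{\cos(h\cdot\lambda)}{w(\lambda)}\,d\lambda .
$$
The first half of (A3) is a normalization. The restriction of a CAR$(\beta)$ to the subgroup generated by $\mathcal N$ is again a CAR$(\beta)$.

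### 2.2 The Time Series Case

**2.2.1 Example.** The second half of (A3) is essential. Let $X$ be the symmetric Markov chain on $\{-1,1\}$ with lag-1 autocorrelation $\rho\in(-1,1)$. Given all other values, the probability of $X_s=x$ is proportional to $(1+\rho xX_{s-1})(1+\rho xX_{s+1})$. Hence
$$
\mathbb E[X_s\mid\mathcal F_{-s}]=\frac{\rho}{1+\rho^2}\,(X_{s-1}+X_{s+1}).
$$
So in the AR(1) case there are bounded non-degenerate $\mathbb Z$-valued solutions.

**2.2.2 Example.** Let $f$ be the spectral density of a causal and invertible ARMA model. The best linear interpolator has coefficients $\beta_t$ with $w\propto1/f$, and these decay geometrically. Thus (A1) and (A2) hold. After passing to a seasonal subsequence if necessary, (A3) holds as well, unless $f$ belongs to white noise or to a (seasonal) AR(1) model.

## 3 The Critical Moment Exponent

### 3.1 Gaussianity below the Second Moment

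Under (A3), we can fix a finite symmetric set $J\subset\mathcal N$ that generates $\mathbb Z^d$ and has more than two elements. Put $\beta_J=\min_{e\in J}|\beta_e|$.

**3.1.1 Theorem.** *Suppose that (A1)–(A3) hold and that $\|\beta\|\le M$. There is a constant $c\in(0,1/2]$, depending only on $d$, $J$ and $M$, with the following property. Let $X$ be a stationary CAR$(\beta)$ with*
$$
\mathbb E|X_0|^{2-\varepsilon}<\infty,\qquad \varepsilon=c\,\beta_J .
$$
*Then:*

1. *$\sigma^2:=\mathbb E[\xi_0^2\mid\mathcal I]$ is finite a.s.*
2. *Given $\mathcal T$, the field $X$ is Gaussian with covariances $\sigma^2\gamma(t-s)$. Its conditional mean $H=\mathbb E[X\mid\mathcal T]$ satisfies $QH=0$.*
3. *If $w$ has no zeros, then $H=0$. If $X$ is also ergodic, it has the law of a constant multiple of $G$.*

Appendix A contains the proof. On the event $\{\sigma>0\}$, the conditional law of $X_0$ is a non-degenerate normal law. This gives the following consequence.

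**3.1.2 Corollary.** *Under the assumptions of Theorem 3.1.1, if $X_0$ takes its values in a countable set or in a half-line, then $X$ is degenerate.*

For instance, consider a stationary $\mathbb Z$-valued series with one of the non-exceptional spectral densities of Example 2.2.2. Its optimal interpolator is never linear, whichever rounding or thinning mechanism generates the series.

**3.1.3 Remark.** The proof starts from an algebraic identity. For $t\neq s$, the variable $m_{st}=\xi_t-q_{t-s}\xi_s$ does not involve $X_s$, and
$$
\xi_sm_{st}-\xi_tm_{ts}=q_{t-s}\,(\xi_t^2-\xi_s^2). \tag{3.1}
$$
If second moments exist, the left-hand side has conditional mean zero given the sites other than $s$ and $t$. So conditional variances can be carried along any path that avoids the conditioning sites. In Example 2.2.1, a single site blocks such paths.

Without second moments, we multiply (3.1) by a small negative power of a spatial average of $|X|$. The resulting errors can be carried along the same paths and then absorbed. Testing with a small negative power is familiar from very weak solutions of elliptic equations (Lewis, 1993; Iwaniec and Sbordone, 1994).

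### 3.2 Existence of $\mathbb Z$-valued Solutions

Mean-preserving rounding cancels a bias by weighting two points on opposite sides of a target. We apply the same balancing to whole configurations. Let $b=\sum_t|\beta_t|<1$, and fix an integer $L\ge3$.

We build two trees. Each node is a triple $(x,s,a)$, consisting of a finitely supported configuration $x:\mathbb Z^d\to\mathbb Z$, the site $s$ that was changed last, and a weight $a>0$. The roots are $(\delta_0,0,1)$ and $(-\delta_0,0,1)$. For every $u\ne s$ with $(Qx)_u\neq0$, the node $(x,s,a)$ has one child $(x',u,a')$. Here $x'$ agrees with $x$ outside $u$, and
$$
x'_u=-L\,\operatorname{sgn}\big((Qx)_u\big)\sum_{v\ne u}|x_v|,\qquad
a'=a\,\frac{|(Qx)_u|}{|(Qx')_u|}. \tag{3.2}
$$
The sum in (3.2) is positive because $x_s\ne0$. Since $b<L$, the residual $(Qx')_u$ has the sign of $x'_u$. Therefore
$$
a\,(Qx)_u+a'\,(Qx')_u=0. \tag{3.3}
$$
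So a child cancels its parent's bias at $u$, and its own biases are cancelled in the next generation.

Enumerate the nodes as $(x^i,s_i,a_i)$. Let $\Pi_{i,z}$, $z\in\mathbb Z^d$, be independent Poisson variables with means $a_i$, and define
$$
X_s=\sum_i\sum_{z\in\mathbb Z^d}\Pi_{i,z}\,x^i_{s-z}. \tag{3.4}
$$

**3.2.1 Theorem.** *Suppose that $\beta_0=0$ and $0<b<1$. For suitable $L$ and $p>1$, equation (3.4) defines a stationary, mixing and non-degenerate CAR$(\beta)$ with range $\mathbb Z$ and $\mathbb E|X_0|^p<\infty$. If $b<1/8$, one can take $L=3$ and $p=2-8b$.*

Appendix B contains the proof.

**3.2.2 Remark.** The idea of obtaining linear regressions at the price of infinite variance is due to Kingman (1985, 1986). Moving a defect to ever larger amplitudes also resembles the staircase laminates of Faraco (2003). What we need from (3.4) is that it is stationary and integer-valued, and that its loss in the moment exponent is only linear in $b$.

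### 3.3 Bounds for the Exponent

Let $p^*(\beta)$ be the supremum of all $p\ge1$ for which there is a stationary non-degenerate $\mathbb Z$-valued CAR$(\beta)$ with $\mathbb E|X_0|^p<\infty$. We set $p^*(\beta)=1$ if there is none.

**3.3.1 Theorem.** *Suppose that (A1)–(A3) hold, and let $b=\sum_t|\beta_t|$. Then:*

1. *$p^*(\beta)<2$. If $b<1$, then also $p^*(\beta)>1$.*
2. *There is a constant $c_\beta>0$ such that*
$$
c_\beta\,\theta\ \le\ 2-p^*(\theta\beta)\ \le\ 8b\,\theta\qquad\text{for all }\theta\in(0,1].
$$

*Proof.* Part 1 combines Corollary 3.1.2 and Theorem 3.2.1. The coefficients $\theta\beta$ satisfy (A1)–(A3) with the same $J$ and $M$ as $\beta$. Hence Corollary 3.1.2 gives the lower bound in part 2 with $c_\beta=c\beta_J$. The upper bound follows from Theorem 3.2.1 if $\theta b<1/8$, and from $p^*\ge1$ otherwise. ∎

**3.3.2 Example.** Consider the nearest-neighbor model in dimension $d\ge2$, where each of the $2d$ neighbors has coefficient $\theta$. On the whole range $0<|\theta|<1/(2d)$, Corollary 3.1.2 and Theorem 3.2.1 give
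$$
1<p^*<2\qquad\text{and}\qquad c_d\,|\theta|\le2-p^*\le16d\,|\theta|,
$$
with $c_d>0$ depending only on $d$. For $d=1$, Example 2.2.1 gives $p^*=\infty$ instead. The boundary value $\theta=1/(2d)$ defines Hammersley's harness. It satisfies (A2) for $d\ge3$, so Theorem 3.1.1 applies to it.

## 4 Conclusions and Future Research

A linear conditional mean given the past can be combined with integer values and light tails. Under (A1)–(A3), this fails for stationary non-degenerate fields once we condition on all other sites. If the absolute coefficients sum to less than one, $\mathbb Z$-valued solutions still exist, but their moments end at an exponent strictly between 1 and 2.

Several questions are not settled here. We have found the order of $2-p^*$ for weak dependence, but not its exact value. For $\sum_t|\beta_t|\ge1$, which includes Hammersley's harness, we do not know whether $p^*>1$. Finally, the field (3.4) takes both signs, and a version for non-negative counts would need a different construction.

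## A Proof of Theorem 3.1.1

### A.1 Paths That Avoid a Set

Put $j_0=1+2\max_{e\in J}|e|\ge3$. Call a set *sparse* if its points have mutual distances at least $j_0$. Call a set $B$ *non-separating* if any two sites outside $B$ are joined by a path that has steps in $\mathcal N$ and avoids $B$.

**A.1.1 Lemma.**

(a) *If $B$ is sparse, any $x,y\notin B$ are joined by a simple path that avoids $B$, has steps in $J$, and has length at most $C(J)\,|x-y|$.*

(b) *If $\mathcal N$ is infinite, every finite set is non-separating.*

*Proof.* (a) Since $J$ generates $\mathbb Z^d$, some simple path of length $O(|x-y|)$ with steps in $J$ joins $x$ to $y$. Suppose that it passes successively through $v+e,\ v,\ v+e'$ with $v\in B$. If $e'\ne-e$, replace $v$ by $v+e+e'$. Otherwise choose $f\in J\setminus\{\pm e\}$, and replace $v$ by the three sites $v+e+f,\ v+f,\ v+f+e'$. The new sites differ from $v$ and are closer to it than $j_0$, so they lie outside $B$. Do this for every such $v$, and erase loops.

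(b) Take any path from $x$ to $y$. Choose $r\in\mathcal N$ so large that the translate of this path by $r$ misses $B$. Step from $x$ to $x+r$, follow the translate, and step back to $y$. ∎

### A.2 Finiteness of the Conditional Variance

We prove part 1. Let $0<\varepsilon\le1/2$ and $p=2-\varepsilon$, and suppose that $X_0\in L^p$. In Steps 1–3, constants $C$ depend only on $d$, $J$ and $M$.

For $n\ge1$, define the box $\Lambda=\{z:|z|\le n\}$ and the weights $\omega_s=(1+|s|/n)^{-(2d+1)}$. They satisfy
$$
\omega_s\le(1+|h|)^{2d+1}\,\omega_{s+h}. \tag{A.1}
$$
For $B\subset\mathbb Z^d$, put
$$
U_B=1+n^{-d}\sum_{s\in B}\omega_s|X_s| .
$$
Write $U$ for $B=\mathbb Z^d$ and $U_{-s}$ for $B=\mathbb Z^d\setminus\{s\}$, and let $W=U^{-\varepsilon}$. Minkowski's inequality gives $\|U\|_p\le1+C\|X_0\|_p$ for all $n$.

For $e\in J$, we have
$$
m_{s,s+e}=\sum_{h\ne0}\kappa_e(h)X_{s+h},\qquad \kappa_e(h)=q_{h-e}-q_eq_h .
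$$
By (A1),
$$
\sum_{e\in J}\sum_{h}|\kappa_e(h)|\,(1+|h|)^{3d+1}\le C. \tag{A.2}
$$
Together with (A.1), the decay of the coefficients yields
$$
n^{-d}\sum_s\omega_s|\xi_s|\le CU,\qquad n^{-d}\omega_s|m_{s,s+e}|\le CU_{-s}. \tag{A.3}
$$

**Step 1: the error terms.** For $t-s\in J$, define
$$
R_{st}=n^{-d}\omega_s\,\frac{\xi_s^2\,|m_{st}|\,W}{U_{-s}},\qquad
R=\sum_s\sum_{e\in J}\omega_sR_{s,s+e}.
$$
The second bound in (A.3) gives $R\le C\sum_s\omega_s\xi_s^2W$. The first gives $\xi_s^2W\le C(n^d/\omega_s)^\varepsilon|\xi_s|^p$. Since $\sum_s\omega_s^{1-\varepsilon}\le\sum_s\omega_s^{1/2}<\infty$, we conclude that $\mathbb ER<\infty$ for each $n$.

**Step 2: one edge.** Let $t-s\in J$. Let $g\ge0$ be a bounded function of the variables other than $X_s$ and $X_t$. We claim that
$$
\big|\mathbb E[g\,(\xi_t^2-\xi_s^2)\,W]\big|\le\frac{\varepsilon}{\beta_J}\,\mathbb E[g\,(R_{st}+R_{ts})]. \tag{A.4}
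$$
Let $U^{(s)}$ be obtained from $U$ by replacing $X_s$ with $X_s-\xi_s$, and put $W_s=(U^{(s)})^{-\varepsilon}$. This variable is $\mathcal F_{-s}$-measurable. Both $U$ and $U^{(s)}$ are at least $U_{-s}$, and they differ by at most $n^{-d}\omega_s|\xi_s|$. For $y>0$, we have $|y^\varepsilon-1|\le\varepsilon\,(\max\{y,1/y\}-1)$. Taking $y=U/U^{(s)}$ gives
$$
|W_s-W|\le\varepsilon\,n^{-d}\omega_s|\xi_s|\,W/U_{-s}.
$$
By (A.3), the products $\xi_sm_{st}W_s$ and $\xi_sm_{st}W$ are bounded in modulus by deterministic multiples of $U^p$, so they are integrable. Hence (2.1) gives $\mathbb E[g\,\xi_sm_{st}W_s]=0$, and therefore
$$
\big|\mathbb E[g\,\xi_sm_{st}W]\big|\le\varepsilon\,\mathbb E[gR_{st}].
$$
The same holds with $s$ and $t$ interchanged. Now (A.4) follows from (3.1).

**Step 3: absorbing the errors.** For $h\ne0$, define
$$
S=n^{-d}\sum_{z\in\Lambda}\mathbb E[\xi_z^2W],\qquad
V(h)=n^{-d}\sum_s\omega_s^2\,\mathbb E\Big[\frac{\xi_s^2\,|X_{s+h}|\,W}{U_{-s}}\Big].
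$$
Fix $h\neq0$, put $j=j_0+|h|$, and let $\Gamma$ be a coset of $j\mathbb Z^d$. It is sparse. For $u\in\Gamma$, put
$$
\pi_u=n^{-d}\omega_u|X_u|/U_\Gamma .
$$
These variables are $\mathcal F_\Gamma$-measurable, and $\sum_{u\in\Gamma}\pi_u\le1$.

Let $u\in\Gamma$ and $z\in\Lambda\setminus\Gamma$. The site $s=u-h$ lies outside $\Gamma$. Join it to $z$ by a path as in Lemma A.1.1(a). Every site $x$ on this path satisfies $|x|\le C(|s|+n)$, and hence $\omega_s\le C\omega_x$. Apply (A.4) with $g=\pi_u$ to each edge, and add the results. Since the path is simple and $\omega_s\le1$, we obtain
$$
\omega_{u-h}\,\mathbb E[\pi_u\,\xi_{u-h}^2W]\le\mathbb E[\pi_u\,\xi_z^2W]+\frac{C\varepsilon}{\beta_J}\,\mathbb E[\pi_uR].
$$
Sum over $u\in\Gamma$. Then average over $z\in\Lambda\setminus\Gamma$, a set with at least $n^d$ elements. This gives
$$
\sum_{u\in\Gamma}\omega_{u-h}\,\mathbb E[\pi_u\,\xi_{u-h}^2W]\le S+\frac{C\varepsilon}{\beta_J}\,\mathbb ER. \tag{A.5}
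$$
For $s=u-h$, we have $U_\Gamma\le U_{-s}$. By (A.1), it follows that $n^{-d}\omega_s|X_u|/U_{-s}\le(1+|h|)^{2d+1}\pi_u$. Summing (A.5) over the $j^d$ cosets therefore yields
$$
V(h)\le C\,(1+|h|)^{3d+1}\Big(S+\frac{\varepsilon}{\beta_J}\,\mathbb ER\Big).
$$
With (A.2), we arrive at
$$
\mathbb ER\le\sum_{e\in J}\sum_{h\ne0}|\kappa_e(h)|\,V(h)\le C_0\Big(S+\frac{\varepsilon}{\beta_J}\,\mathbb ER\Big),
$$
where $C_0=C_0(d,J,M)\ge1$. Choose $c=1/(2C_0)$ and $\varepsilon=c\beta_J$. Since $\mathbb ER$ is finite, we get
$$
\mathbb ER\le2C_0S. \tag{A.6}
$$

**Step 4: a cubic bound.** From here on, constants may also depend on $\beta$, but not on $n$. Fix $e\in J$. Because $0<|q_e|<1$, the function $x^2|y-q_ex|+y^2|x-q_ey|$ vanishes only at the origin of $\mathbb R^2$. By continuity and homogeneity,
$$
|\xi_z|^3\le C\big(\xi_z^2\,|m_{z,z+e}|+\xi_{z+e}^2\,|m_{z+e,z}|\big).
$$
Put $T=n^{-d}\sum_{z\in\Lambda}\mathbb E[|\xi_z|^3U^{-1-\varepsilon}]$. The weights $\omega_s$ are bounded below on $\Lambda\cup(\Lambda+e)$, and $U_{-s}\le U$. Hence $T\le C\,\mathbb ER<\infty$, and (A.6) gives $T\le CS$. On the other hand, the Cauchy–Schwarz inequality and (A.3) give
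$$
S^2\le T\cdot n^{-d}\sum_{z\in\Lambda}\mathbb E\big[|\xi_z|\,U^{1-\varepsilon}\big]\le C\,T\,\mathbb EU^p .
$$
Thus $T\le C\,\mathbb EU^p$, which is bounded in $n$.

Consequently, both $U^{-1-\varepsilon}n^{-d}\sum_{z\in\Lambda}|\xi_z|^3$ and $U^{1+\varepsilon}$ are bounded in probability as $n\to\infty$. So is their product. By the ergodic theorem, $\mathbb E[|\xi_0|^3\mid\mathcal I]<\infty$ a.s. This proves part 1.

### A.3 Conditional Second Moments

The reverse martingale and the second-moment calculation in this section belong to the classical theory of harnesses (Williams, 1973). The tail iteration at its end follows Bryc (1995, Chapter 6).

For finite $A$, the matrix $Q_A=(q_{t-s})_{s,t\in A}$ is positive definite by (A2). The vector $\xi_A-Q_AX_A$ is $\mathcal F_{A^c}$-measurable, and $\mathbb E[\xi_A\mid\mathcal F_{A^c}]=0$. Hence
$$
X_A-\mathbb E[X_A\mid\mathcal F_{A^c}]=Q_A^{-1}\xi_A. \tag{A.7}
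$$
As $A\uparrow\mathbb Z^d$, each coordinate on the left converges a.s. to $X_s-H_s$. Also, $QH=\mathbb E[\xi\mid\mathcal T]=0$.

On $\{\sigma=0\}$, we have $\xi=0$, so $X=H$ there. It remains to treat the invariant events $\{1/k<\sigma<k\}$, $k\in\mathbb N$. We condition on one of them and divide $X$ by $\sigma$, keeping the original $\sigma$-fields. Since $\mathcal I\subset\mathcal T$, this preserves stationarity and (2.1). So we may assume that $\mathbb E[\xi_0^2\mid\mathcal I]=1$.

For finite $B$, put $\mathcal G_B=\mathcal F_B\vee\mathcal T$. Let $g$ be bounded and $\mathcal G_B$-measurable, and let $s,t\notin B$ be distinct. From $\mathbb E[g\,\xi_sm_{st}]=\mathbb E[g\,\xi_tm_{ts}]=0$, we get
$$
\mathbb E[g\,\xi_s\xi_t]=q_{t-s}\,\mathbb E[g\,\xi_s^2]=q_{t-s}\,\mathbb E[g\,\xi_t^2].
$$
If $B$ is non-separating, $\mathbb E[g\,\xi_s^2]$ is therefore the same for all $s\notin B$. Averaging over large boxes, the $L^1$ ergodic theorem shows that its value is $\mathbb Eg$. Thus
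$$
\mathbb E[\xi_s\xi_t\mid\mathcal G_B]=q_{t-s}\qquad\text{for finite non-separating }B\text{ and all }s,t\notin B. \tag{A.8}
$$

Let $\mathcal H$ be the closed linear span of the $\xi_s$ in $L^2$. By (A.8), the map $\xi_s\mapsto e^{is\cdot\lambda}$ embeds $\mathcal H$ isometrically in $L^2\big((2\pi)^{-d}w\,d\lambda\big)$. By (A2), there is an element $Z_s\in\mathcal H$ corresponding to $e^{is\cdot\lambda}/w$. Then
$$
\mathbb E[Z_s\xi_t]=\mathbf 1_{\{s=t\}},\qquad\mathbb E[Z_sZ_t]=\gamma(t-s),\qquad QZ=\xi .
$$
The $s$-th coordinate on the right of (A.7) is the orthogonal projection of $Z_s$ onto the span of $\xi_A$. It converges to $Z_s$, so $Z=X-H$. In particular, $Z_s$ is $\mathcal G_{\{s\}}$-measurable and $\xi_s-Z_s$ is $\mathcal F_{-s}$-measurable. With (A.8), this gives
$$
\mathbb E[\xi_sZ_s\mid\mathcal G_B]=1\qquad\text{for finite non-separating }B\text{ and }s\notin B. \tag{A.9}
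$$

Next we show that $Z_0$ has all moments. Since $w$ is not constant, there is a $u\ne0$ with $\rho:=\gamma(u)/\gamma(0)\ne0$. Moreover, $|\rho|<1$. The orthogonal complement of $\{\xi_t:t\ne0\}$ in $\mathcal H$ is spanned by $Z_0$. So $Z_u-\rho Z_0$, being orthogonal to $Z_0$, lies in the closed span of these $\xi_t$. By (A.8), $\mathbb E[(Z_u-\rho Z_0)^2\mid Z_0]$ is constant. Likewise, $\mathbb E[(Z_0-\rho Z_u)^2\mid Z_u]$ is constant.

Put $\eta=\min\{|\rho|,1-\rho^2\}/2$ and $F(x)=P(|Z_0|>x)$. Suppose that $|Z_0|>x$. If $|Z_u-\rho Z_0|\le\eta x$, then both $|Z_u|$ and $|Z_0-\rho Z_u|$ exceed $\eta x$. Applying the conditional Chebyshev inequality to this case and to its complement gives
$$
F(x)\le Cx^{-2}\big(F(x)+F(\eta x)\big)\le2Cx^{-2}F(\eta x).
$$
By iteration, $F$ decays faster than every power.

### A.4 Identification of All Moments

Fix a tail event of positive probability, and let $\mathbb E'$ denote expectation given this event. Define the symmetric function
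$$
D(s_1,\dots,s_k)=\mathbb E'[Z_{s_1}\cdots Z_{s_k}]-\mathbb E[G_{s_1}\cdots G_{s_k}].
$$
We show by induction on $k$ that $D=0$. The case $k=0$ is trivial.

Let $\mathbf s$ be a list of $k-1$ sites, and let $Z^{\mathbf s}$ and $G^{\mathbf s}$ be the corresponding products. Put $f(u)=D(u,\mathbf s)$. This function is bounded, and
$$
(Qf)(s)=\mathbb E'[\xi_sZ^{\mathbf s}]-\mathbb E[(QG)_sG^{\mathbf s}].
$$
It has three properties.

- **(i)** $(Qf)(s)=0$ if $s$ does not occur in $\mathbf s$. Indeed, both terms vanish by (2.1).
- **(ii)** $(Qf)(s)=0$ if $s$ occurs exactly once in $\mathbf s$ and the other sites of $\mathbf s$ form a non-separating set. Indeed, (A.9) and its Gaussian counterpart reduce $(Qf)(s)$ to a value of $D$ of order $k-2$.
- **(iii)** $Qf=0$ implies $f=0$. Indeed, $Z_u$ is an $L^2$-limit of linear combinations of the $\xi_s$, and the same combinations of the $(QG)_s$ converge to $G_u$.

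Combining (i)–(iii) with Lemma A.1.1, we see that $D$ vanishes on distinct sites that form a sparse set. If $\mathcal N$ is infinite, it vanishes on all lists of distinct sites.

To reach the other lists, fix a linear functional $\ell$ on $\mathbb R^d$ that is injective on $\mathbb Z^d$, and order the sites by $\ell$.

**Case 1: $\mathcal N$ is finite.** Let $r$ be the largest element of $\mathcal N$, so that $-r$ is the smallest. Suppose that $u+r$ does not occur in $\mathbf s$. Then (i) at $s=u+r$ expresses $D(u,\mathbf s)$ as a finite linear combination of values $D(u',\mathbf s)$ with
$$
\delta\le\ell(u')-\ell(u)\le2\ell(r).
$$
Here $\delta>0$ depends only on $\mathcal N$ and $\ell$. We call this operation *raising* the argument $u$.

Let $\ell(s_1)\ge\dots\ge\ell(s_k)$. Choose levels $L_1>\dots>L_k\ge\ell(s_1)$ with gaps exceeding $2\ell(r)$. Take the gaps so large that sites from different slabs $I_i=\{u:L_i<\ell(u)\le L_i+2\ell(r)\}$ have distance at least $j_0$.

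Raise the first argument until it lies in $I_1$, then the second until it lies in $I_2$, and so on. Each step is permitted. Indeed, as long as the $i$-th argument $u$ satisfies $\ell(u)\le L_i$, the site $u+r$ lies strictly above $s_{i+1},\dots,s_k$ and strictly below $I_1,\dots,I_{i-1}$. After finitely many steps, $D(s_1,\dots,s_k)$ is a linear combination of values of $D$ at distinct sites that form sparse sets. So it is zero.

**Case 2: $\mathcal N$ is infinite.** Suppose that $D\ne0$ on some list of length $k$. Choose such a list with the largest possible number of distinct sites, and let $B$ be its set of sites. Among the finitely many lists with this set of sites and with $D\ne0$, choose one that maximizes $\sum_i\ell(s_i)$.

This list contains a repeated site. Let $s$ be the smallest repeated site, and obtain $\mathbf s$ by deleting one copy of $s$. Then $f(s)\ne0$. By the two maximality properties, $f$ is supported in $\{u\in B:\ell(u)\le\ell(s)\}$. By (i) and (ii), $Qf$ is supported on the repeated sites of $\mathbf s$, and hence in $\{u\in B:\ell(u)\ge\ell(s)\}$. By (iii), $Qf\ne0$.

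Put $\check f(u)=f(-u)$. The convolution $(Qf)*\check f=q*f*\check f$ is an even function supported in $\{\ell\ge0\}$. So it is supported at the origin. But it is non-zero at the site $\max\operatorname{supp}Qf-\min\operatorname{supp}f$. Hence $f$ and $Qf$ are both supported on $\{s\}$. This forces $\mathcal N=\emptyset$, a contradiction.

In both cases $D=0$. Gaussian laws are determined by their moments, so $Z$ has the law of $G$ given every tail event of positive probability. Undoing the normalization proves part 2.

If $w$ has no zeros, then $\gamma$ is summable by Wiener's lemma. Since $\mathbb E|H_s|\le\mathbb E|X_0|$, Fubini's theorem gives $H=\gamma*(QH)=0$. If $X$ is ergodic, $\sigma$ is constant. This proves part 3. ∎

## B Proof of Theorem 3.2.1

### B.1 Summability

We first show that
$$
\sum_ia_i\,\|x^i\|_1^p<\infty. \tag{B.1}
$$
Consider a non-root node $(x',u,a')$ with parent $(x,s,a)$. Let $y$ be the configuration $x'$ with the coordinate at $u$ set to zero. Put
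$$
\nu=\|y\|_1,\qquad \Delta=a\,|(Qx)_u| .
$$
By (3.2),
$$
\|x'\|_1=(L+1)\nu,\qquad a'\le\frac{\Delta}{(L-b)\nu}. \tag{B.2}
$$
So (B.1) follows if $\Delta\nu^{p-1}$ is summable over the non-root nodes. In the first generation, $\nu=1$ and the values of $\Delta$ add up to $2b$.

For $v\ne u$, let $y^v$ be $x'$ with the coordinate at $v$ set to zero. Put $\nu_v=\|y^v\|_1$ and $\Delta_v=a'|(Qx')_v|$. These are the quantities of the child at $v$, and $\Delta_v=0$ if there is no such child. We have
$$
\nu_v=(L+1)\nu-|y_v|\in[L\nu,(L+1)\nu],\qquad \|y^v\|_\infty=L\nu .
$$
Moreover, with $r_v=\sum_t|\beta_t|\,|x'_{v+t}|$,
$$
\Delta_v\le a'\,(|y_v|+r_v),\qquad\sum_vr_v\le b(L+1)\nu. \tag{B.3}
$$

**General $b<1$.** By (B.2) and (B.3),
$$
\sum_{v\neq u}\Delta_v\nu_v^{p-1}\le\frac{1+b(L+1)}{L-b}\,(L+1)^{p-1}\cdot\Delta\nu^{p-1}.
$$
For large $L$, the fraction is less than 1. The whole factor is then less than 1 for $p>1$ close enough to 1. So the sums over successive generations decrease geometrically, and (B.1) holds.

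**The case $b<1/8$.** Take $L=3$ and $p=2-8b$. Define
$$
\varphi(y)=3\|y\|_1-2\|y\|_\infty\ \ge\ \|y\|_1 .
$$
Then $\varphi(y^v)=6\nu-3|y_v|$, and
$$
\sum_{v\neq u}|y_v|\,\varphi(y^v)\le6\nu^2-3\|y\|_\infty^2
=3\nu\,\varphi(y)-3(\nu-\|y\|_\infty)^2\le3\nu\,\varphi(y).
$$
Also, $\sum_{v\neq u}r_v\,\varphi(y^v)\le24b\nu^2\le24b\nu\,\varphi(y)$. Since $\nu_v\ge3\nu$ and $p<2$, the bounds (B.2) and (B.3) give
$$
\sum_{v\neq u}\Delta_v\,\varphi(y^v)\,\nu_v^{p-2}\le3^{-8b}\,\frac{1+8b}{1-b/3}\cdot\Delta\,\varphi(y)\,\nu^{p-2}.
$$
The logarithm of the factor is at most $-8b\ln3+8b+b/2<0$. Hence $\Delta\varphi(y)\nu^{p-2}$ is summable over the nodes. It dominates $\Delta\nu^{p-1}$, so (B.1) holds again.

### B.2 Properties of the Field

Each $x^i$ is non-zero and integer-valued. So (B.1) also gives $\sum_ia_i\,|\operatorname{supp}x^i|\le\sum_ia_i\|x^i\|_1<\infty$. Therefore (3.4) has a.s. only finitely many non-zero terms.

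The variable $X_0$ is compound Poisson. The $p$-th absolute moment of its jump measure is $\sum_ia_i\|x^i\|_p^p$, which is finite by (B.1). Hence $\mathbb E|X_0|^p<\infty$.

The field $X$ is a shift-equivariant function of the families $(\Pi_{i,z})_i$, which are i.i.d. in $z$. So it is stationary and mixing. The two roots at $z=0$ contribute an independent Skellam summand to both $X_0$ and $\xi_0$. Thus $X_0$ attains every integer with positive probability, and $X$ is non-degenerate.

It remains to verify (2.1). Let $g$ be a bounded measurable function of a configuration that does not depend on the coordinate at $0$. A Poisson variable $\Pi$ with mean $a$ satisfies $\mathbb E[\Pi\,\psi(\Pi)]=a\,\mathbb E[\psi(\Pi+1)]$ for bounded $\psi$. Consequently,
$$
\mathbb E[\xi_0\,g(X)]=\sum_{u\in\mathbb Z^d}\sum_ia_i\,(Qx^i)_u\;\mathbb E\big[g(X+x^i_{\,\cdot\,+u})\big].
$$
The series converges absolutely, because $\|Qx^i\|_1\le2\|x^i\|_1$.

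Fix $u$, and consider the nodes with $(Qx^i)_u\ne0$. Pair each such node whose last site differs from $u$ with its child at $u$. This covers every non-root node whose last site is $u$ exactly once. If $u=0$, pair the two roots with each other.

The two configurations in a pair agree outside $u$, so their expectations in the series are equal. Their coefficients $a_i(Qx^i)_u$ cancel, by (3.3) or by the symmetry of the roots. Hence $\mathbb E[\xi_0\,g(X)]=0$, and (2.1) follows by stationarity. ∎
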